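# Optimal Sample Complexity for Robust Rent Division

Claude

*Autonomous unpublished manuscript*

## Abstract

When roommates are uncertain about their valuations, a rent division can be chosen by sampling valuation profiles and taking the allocation that is envy-free on the most samples. Peters, Procaccia, and Zhu (2022) proved that, for $n$ roommates, $O((n^2\log n+\log(1/\delta))/\varepsilon^2)$ samples yield an $\varepsilon$-optimal allocation with probability $1-\delta$. We determine the sample complexity of this problem up to a constant factor. For continuous distributions, which include all of their noise models, it is $\Theta((n+\log(1/\delta))/\varepsilon^2)$. For arbitrary distributions it is $\Theta((n\log n+\log(1/\delta))/\varepsilon^2)$. The difference is caused by ties: if each profile has at most $K$ welfare-maximizing room assignments, the answer is $\Theta((n+\log K+\log(1/\delta))/\varepsilon^2)$. We also show that minimizing expected envy has sample complexity $\Theta((n+\log(1/\delta))/\varepsilon^2)$, with no assumption on ties. Optimizing over the sample attains all of these bounds, and no rule does better, even when agents are independent.

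## 1 Introduction

In rent division, $n$ roommates must decide who gets which of $n$ rooms and how much each of them pays. The usual fairness requirement is *envy-freeness*: at the chosen prices, everyone weakly prefers her own room. It can always be met [Svensson, 1983], and it underlies the rent calculator of the website Spliddit [Gal et al., 2017].

Reported valuations are often only estimates. Peters, Procaccia, and Zhu [2022] therefore model the true valuations as a draw from a distribution $\mathcal D$. They seek an allocation that maximizes the probability of envy-freeness, or one that minimizes expected envy. Their method samples profiles from $\mathcal D$ and optimizes over the sample by integer programming. The size of the program grows with the number of samples, so it matters how many are needed.

As an example, suppose Dana values the large room \$300 above the small one, while for Eli the difference is \$100. An allocation is envy-free exactly when Dana takes the large room and pays between \$100 and \$300 more than Eli. Each sampled profile gives such an interval, and we look for a point lying in many of them. With $n$ roommates, the intervals become polytopes with up to $n(n-1)$ facets, and there are $n!$ assignments to choose from. The analysis of Peters et al. pays for each facet direction, which leads to a bound of order $n^2\log n$.

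We show that the prices contribute only a term of order $n$. The assignment contributes a term of order $\log K$, where $K$ bounds the number of assignments that tie for maximum welfare in a single profile. Both terms are necessary. Table 1 lists the resulting bounds.

| Objective | Distributions | Peters et al. [2022] | This paper |
|---|---|---|---|
| Probability of envy-freeness | continuous | $O(n^2\log n)$ | $\Theta(n)$ |
| Probability of envy-freeness | at most $K$ optimal assignments | $O(n^2\log n)$ | $\Theta(n+\log K)$ |
| Probability of envy-freeness | arbitrary | $O(n^2\log n)$ | $\Theta(n\log n)$ |
| Expected envy | normalized valuations | $O(n\log(n/\varepsilon))$ | $\Theta(n)$ |

Table 1: Sample complexity multiplied by $\varepsilon^2$, for constant failure probability $\delta$. Our bounds are also tight in $\delta$.

The upper bound for the first objective uses the fact that an intersection of envy-free price polytopes is again a polytope of the same kind, and so has fewer than $4^n$ vertices. The upper bound for the second objective uses the fact that a normalized valuation becomes sparse after rounding. An entropy argument then shows that the choice among $n!$ assignments costs only $O(n)$ at each fixed scale. All lower bounds are reductions from one guessing problem.

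**Related Work**

The closest work is that of Peters et al. [2022], whose Theorems 4.1 and 5.1 we improve. We know of no later improvement of those theorems, and of no earlier lower bound. Peters et al. also noted, for computational purposes, that continuous noise makes the optimal assignment unique. Other work on uncertain preferences in fair division treats house allocation [Aziz et al., 2023] and indivisible goods [Dang et al., 2026, Li et al., 2026], in models without prices.

Counting the cells of a hyperplane arrangement is a general way to bound sample complexity [Goldberg and Jerrum, 1995, Balcan et al., 2021]. A routine application of it to rent division gives VC dimension $O(n\log n)$. Thus, in the third row of Table 1, our contribution is the lower bound. That method does not give the linear bounds. Nor do general results on unions and maxima of classes, where a logarithmic factor can be necessary [Csikós et al., 2019, Attias and Kontorovich, 2021].

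Our price polytopes are known as alcoved polytopes or polytropes. The bound on their number of vertices is due to Gelfand et al. [1997] and Develin and Sturmfels [2004]; see Joswig and Kulas [2010, Proposition 6]. Counting the vertices of an arrangement through small subfamilies is a familiar idea in computational geometry [Clarkson and Shor, 1989], and Aronov et al. [2025] bound the complexity of arrangements of general polyhedra in fixed dimension. Our analysis of the guessing problem follows Fano's method.

## 2 Preliminaries: Rent Division from Samples

Let $n\ge2$ and $d=n-1$. The agents are $N=[n]$ and the rooms are $R=[n]$. A *profile* is a matrix $v\in\mathbb R^{N\times R}$, where $v_{ir}$ is the value of room $r$ to agent $i$. (Our lower bounds use only non-negative values.) An *assignment* is a bijection $\sigma:N\to R$. It is *optimal* for $v$ if it maximizes the welfare $\sum_i v_{i\sigma(i)}$. An *allocation* is a pair $(\sigma,p)$ whose price vector lies in $A=\{p\in\mathbb R^n:\sum_r p_r=1\}$. Its envy is

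$$\mathsf{envy}_v(\sigma,p)=\max_{i\in N,\,r\in R}\big[(v_{ir}-p_r)-(v_{i\sigma(i)}-p_{\sigma(i)})\big]\ge0,$$

and it is *envy-free* under $v$ if this is zero. We use the following classical facts [see Peters et al., 2022, Theorem 2.1].

**Theorem 2.1.** *Every profile admits an envy-free allocation. If $(\sigma,p)$ is envy-free under $v$, then $\sigma$ is optimal for $v$, and $(\sigma',p)$ is envy-free under $v$ for every optimal $\sigma'$.*

For a distribution $\mathcal D$ over profiles, the two objectives are

$$\mathsf{EFrate}_{\mathcal D}(\sigma,p)=\Pr_{v\sim\mathcal D}[\mathsf{envy}_v(\sigma,p)=0],\qquad \mathsf{envy}_{\mathcal D}(\sigma,p)=\mathbb E_{v\sim\mathcal D}[\mathsf{envy}_v(\sigma,p)].$$

We write $\mathsf{EFrate}_S$ and $\mathsf{envy}_S$ for the corresponding averages over a sample $S=(v^{(1)},\dots,v^{(m)})$ drawn i.i.d. from $\mathcal D$. A *rule* maps samples to allocations, possibly at random. It is *$(\varepsilon,\delta)$-accurate* on $\mathcal D$ for an objective if, with probability at least $1-\delta$, the objective value of its output is within $\varepsilon$ of the optimum.

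We call $\mathcal D$ *$K$-tied* if a profile drawn from it almost surely has at most $K$ optimal assignments. Every distribution is $n!$-tied. We call $\mathcal D$ *continuous* if it has a density with respect to Lebesgue measure on some affine subspace of $\mathbb R^{N\times R}$. Allowing subspaces covers noise that leaves some entries fixed, as the three multiplicative noise models of Peters et al. can.

All constants, including those in asymptotic notation, are absolute.

## 3 Maximizing Probability of Envy-Freeness

We first prove the upper bound, then show that it is tight, and finally draw a computational consequence.

### 3.1 Sample Complexity: Upper Bound

**Theorem 3.1.** *There is a constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$, let $\mathcal D$ be $K$-tied, and let*

$$m\ge C\,\frac{n+\log K+\log(1/\delta)}{\varepsilon^2}.$$

*Then with probability at least $1-\delta$, all allocations satisfy $|\mathsf{EFrate}_S(\sigma,p)-\mathsf{EFrate}_{\mathcal D}(\sigma,p)|\le\varepsilon/2$. In particular, maximizing $\mathsf{EFrate}_S$ is $(\varepsilon,\delta)$-accurate. The same conclusions hold with $K=1$ for every continuous $\mathcal D$.*

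A family of sets *shatters* a finite set $Y$ if every subset of $Y$ is the intersection of $Y$ with a member of the family. Its *VC dimension* is the largest size of a shattered set. We use the standard uniform convergence theorem.

**Theorem 3.2** (see Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). *For a family of events of VC dimension at most $\Delta$, a sample of size $O((\Delta+\log(1/\delta))/\varepsilon^2)$ suffices to ensure that, with probability at least $1-\delta$, the empirical frequency of every event is within $\varepsilon$ of its probability.*

An *arc* is an ordered pair of distinct rooms. Given a real number $c_{rs}$ for each arc, let

$$P(c)=\{p\in A: p_r-p_s\le c_{rs}\text{ for all }r\ne s\}.$$

We call this bounded, possibly empty set a *price polytope*. An allocation $(\sigma,p)$ is envy-free under $v$ exactly when $p\in P(c)$, where

$$c_{rs}=v_{ir}-v_{is}\quad\text{for }i=\sigma^{-1}(r).\tag{1}$$

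Price polytopes are closed under intersection, since $P(c)\cap P(c')=P(\min\{c,c'\})$ with the minimum taken arc by arc.

An arc $(r,s)$ is *tight* at $x$ if $x_r-x_s=c_{rs}$. A point $x\in P(c)$ is a *vertex* if its tight arcs contain a spanning tree of $R$, ignoring directions. The following bound is known. Appendix A.1 gives a short proof that includes degenerate polytopes.

**Lemma 3.3** (Gelfand et al., 1997, Develin and Sturmfels, 2004). *A price polytope has at most $\binom{2d}{d}\le4^d$ vertices.*

Given price polytopes $P_1,\dots,P_m$, the *pattern* of a point $p\in A$ is $I(p)=\{\ell:p\in P_\ell\}$. The next lemma is the main step. Its bound has a base that depends only on the ratio $m/d$.

**Lemma 3.4.** *Any $m\ge d$ price polytopes have at most $(8em/d)^d$ patterns.*

*Proof.* Write $P_\ell=P(c^\ell)$, and choose a witness point for each pattern. If we increase all the numbers $c^\ell_{rs}$ by sufficiently small amounts, every witness keeps its pattern. So we may assume that these numbers are linearly independent over $\mathbb Q$. At any point, the tight constraints of all $m$ polytopes then form a forest on $R$. Indeed, a cycle, including one of length two, would give a vanishing signed sum of some of the $c^\ell_{rs}$. Hence at most $d$ constraints are tight at any point.

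Fix a non-empty pattern $I$. The set $Z=\{p\in A:I(p)=I\}$ is non-empty and bounded. Let $x$ be a point of largest Euclidean norm in its closure $\overline Z$. Define

$$J=\{\ell: x\in P_\ell\text{ and some constraint of }P_\ell\text{ is tight at }x\},$$

and let $F$ be the set of arcs of these tight constraints. Then $|J|\le d$. On a sufficiently small open ball $B\subseteq A$ around $x$, two things hold:

1. For $\ell\notin J$, membership in $P_\ell$ is constant.
2. For $\ell\in J$, membership of $p$ in $P_\ell$ depends only on the differences $p_r-p_s$ with $(r,s)\in F$.

We claim that $F$ connects $R$. Otherwise there is a vector $u\ne0$ with $\sum_r u_r=0$ that is constant on each component of $(R,F)$. Scale $u$ so that $x\pm u\in B$. If $z\in Z$ is close enough to $x$, then $z$ and $z\pm u$ lie in $B$, and they have the same pattern by (1.) and (2.) above. Letting $z\to x$ gives $x\pm u\in\overline Z$. But $\|x+u\|^2+\|x-u\|^2>2\|x\|^2$, contradicting the choice of $x$.

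Thus $J\neq\emptyset$, and $x$ is a vertex of the price polytope $\bigcap_{\ell\in J}P_\ell$. Since $Z$ meets $B$, the first property gives $I\setminus J=I(x)\setminus J$. So $I$ is determined by the triple $(J,x,I\cap J)$. For each $J$ there are at most $4^d$ choices of $x$ by Lemma 3.3, and at most $2^d$ choices of $I\cap J$. Including the empty pattern, the number of patterns is at most

$$8^d\sum_{j=0}^d\binom mj\le(8em/d)^d.\qquad\square$$

We now let the assignment vary.

**Lemma 3.5.** *Let $\Sigma$ be a set of assignments, and let $V$ be a set of profiles, each having at most $K$ optimal assignments in $\Sigma$. The family of sets*

$$\{v\in V:(\sigma,p)\text{ is envy-free under }v\},\qquad\sigma\in\Sigma,\ p\in A,$$

*has VC dimension at most $10n+2\log_2K$.*

*Proof.* Suppose $v^{(1)},\dots,v^{(m)}$ are shattered, with $m\ge d$. Of their subsets, $2^{m-1}$ contain $v^{(1)}$. By Theorem 2.1, each of these is realized using an assignment that is optimal for $v^{(1)}$. There are at most $K$ such assignments, so equation (1) and Lemma 3.4 give

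$$2^{m-1}\le K(8em/d)^d.$$

Applying $ey\le e^y$ with $y=(t\ln 2)/2$ shows that $8et\le2^{5+t/2}$ for all $t>0$. Taking $t=m/d$, we get $m-1\le\log_2K+5d+m/2$, which proves the lemma. $\square$

*Proof of Theorem 3.1.* If $\mathcal D$ is $K$-tied, let $\Sigma$ contain all assignments and let $V$ contain the profiles with at most $K$ optimal assignments. Then apply Lemma 3.5 and Theorem 3.2.

Now suppose $\mathcal D$ has a density on an affine subspace $M$. Call two assignments equivalent if their welfare agrees on all of $M$, and let $\Sigma$ contain one assignment from each class. Let $V\subseteq M$ consist of the profiles at which inequivalent assignments have different welfare. It omits finitely many proper affine subspaces of $M$, so it has probability 1. Lemma 3.5 applies to $\Sigma$ and $V$ with $K=1$. By Theorem 2.1, replacing an assignment by an equivalent one does not affect envy-freeness under any $v\in M$. Hence Theorem 3.2 gives the conclusion for all allocations. $\square$

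### 3.2 Sample Complexity: Lower Bound

**Theorem 3.6.** *Let $1\le K\le n!$, $0<\varepsilon\le1/100$, and $0<\delta\le1/4$. Suppose a rule is $(\varepsilon,\delta)$-accurate for $\mathsf{EFrate}$ on every $K$-tied distribution whose $n^2$ entries are independent. Then its sample size satisfies*

$$m=\Omega\left(\frac{n+\log K+\log(1/\delta)}{\varepsilon^2}\right).$$

*For $K=1$, this holds even if each entry is also required to have a density.*

We reduce from the following *guessing problem*. Let $\Theta$ be a non-empty family of $k$-element subsets of a finite set $E$. Put

$$q=\frac1{8k},\qquad\gamma=50\varepsilon\le\frac12.$$

A set $\theta\in\Theta$ is hidden. An observation consists of independent bits $(X_j)_{j\in E}$, where $X_j$ has mean $\mu_j=q(1-\gamma)$ if $j\in\theta$ and $\mu_j=q$ otherwise. For a fixed $\pi\in[0,q(1-\gamma)]$, the *score* of a guess $\tau\in\Theta$ is

$$W_\theta(\tau)=\prod_{j\in\tau}(1-\mu_j+\pi).$$

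Every score is at least $1-kq=7/8$. A guess is *good* if $W_\theta(\tau)\ge W_\theta(\theta)-\varepsilon$.

**Lemma 3.7.** *Let $\rho\le1/2$, and suppose that for each $\tau\in\Theta$, at most a $\rho$ fraction of the sets $\theta\in\Theta$ satisfy $|\tau\cap\theta|>3k/4$. A procedure that, for every $\theta$, makes a good guess with probability at least $1-\delta$ needs $\Omega((\log(1/\rho)+\log(1/\delta))/\varepsilon^2)$ observations.*

The proof is in Appendix A.2. We will use one family twice. Let $k=\lfloor n/2\rfloor$, split $E=[2k]$ into the pairs $\{1,2\},\{3,4\},\dots$, and write $\bar i$ for the partner of $i$. The *pair family* consists of the sets containing exactly one element of each pair. For uniform $\theta$, the size $|\tau\cap\theta|$ is binomial with parameters $k$ and $1/2$. By symmetry and Hoeffding's inequality we may take $\rho=\min\{1/2,e^{-k/8}\}$. So the pair family requires $\Omega((n+\log(1/\delta))/\varepsilon^2)$ observations.

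*Proof of Theorem 3.6.* We give two constructions. Each turns an observation into a profile without knowledge of $\theta$, and turns an $\varepsilon$-optimal allocation into a good guess.

*Hiding the prices.* Take the pair family with $\pi=0$. Set $w_{ii}=4$ for all $i$, set $w_{i\bar i}=2+3X_i$ for $i\le2k$, and set all other entries of $w$ to 0. Obtain $v$ by adding independent uniform noise from $[0,1/4]$ to every entry. The entries of $v$ are independent and have densities, so the distribution is 1-tied.

For $\tau\in\Theta$, let $p^\tau$ charge $1/n+3/4$ for the rooms in $\tau$, charge $1/n-3/4$ for their partners, and charge $1/n$ for the unpaired room, if there is one. Suppose $X_i=0$ for all $i\in\tau$. Under $w$ and at prices $p^\tau$, every agent $i$ prefers room $i$ to every other room by at least $1/2$. Under $v$ these preferences remain strict. Hence $(\mathrm{id},p^\tau)$ is envy-free, and summing over agents shows that $\mathrm{id}$ is the only optimal assignment.

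This has two consequences. First, taking $\tau=\theta$, the optimal rate is at least $W_\theta(\theta)\ge7/8$. Second, an assignment other than $\mathrm{id}$ can be optimal only if both bits of some pair equal 1, which has probability at most $kq^2\le1/64$. So every $\varepsilon$-optimal allocation has the form $(\mathrm{id},p)$.

Given such an allocation, let $\tau$ contain a weakly more expensive room from each pair. If $X_i=1$ for some $i\in\tau$, then $v_{i\bar i}\ge5>v_{ii}$, and agent $i$ is envious. Therefore

$$W_\theta(\tau)\ge\mathsf{EFrate}_{\mathcal D}(\mathrm{id},p)\ge W_\theta(\theta)-\varepsilon,$$

and $\tau$ is good. This gives $m=\Omega((n+\log(1/\delta))/\varepsilon^2)$, which proves the theorem when $K<8^n$.

*Hiding the assignment.* Suppose $K\ge8^n$. Let $b=\lfloor K^{1/n}\rfloor$, so that $8\le b\le n$. Let $g=\lfloor n/b\rfloor$ and $k=gb\ge n/2$. Partition $[k]$ into $g$ blocks of size $b$, and treat each $i>k$ as a singleton block. Let $E$ consist of the pairs $(i,r)\in[k]^2$ lying in a common block. Let $\Theta$ consist of the graphs of the block-preserving permutations of $[k]$, and let $\pi=q^b(1-\gamma)$.

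Set $v_{ir}=n+1-X_{ir}$ for $(i,r)\in E$, set $v_{ii}=n+1$ for $i>k$, and set all other entries to 0. Block-preserving assignments have welfare at least $n^2$, and all others have welfare at most $n^2-1$. So only the former can be optimal, and there are $(b!)^g\le b^n\le K$ of them.

Consider $(\sigma,p)$ with $\sigma$ block-preserving, and let $\tau\in\Theta$ be its graph on $[k]$. If two rooms of one block have $p_r>p_s$, then the occupant $i$ of $r$ is envious unless $X_{is}=1$, so the rate is at most $q$. Otherwise, envy-freeness requires for each $i\le k$ that either $X_{i\sigma(i)}=0$ or all $b$ bits of agent $i$ equal 1. These events are independent and have probabilities $1-\mu_{i\sigma(i)}+\pi$. Thus the rate is at most $W_\theta(\tau)$, with equality when all prices are $1/n$. It follows that the optimal rate is at least $W_\theta(\theta)\ge7/8$, and that every $\varepsilon$-optimal allocation gives a good guess $\tau$.

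It remains to find $\rho$. The number $Y$ of fixed points of a uniform permutation of $b$ elements satisfies $\mathbb E\binom Yj=1/j!$ for $j\le b$. Hence $\mathbb E[b^Y]=\sum_{j=0}^b(b-1)^j/j!\le e^b$. For uniform $\theta$, the size $|\tau\cap\theta|$ is a sum of $g$ independent copies of $Y$. By Markov's inequality and $b>e^2$,

$$\Pr[|\tau\cap\theta|>3k/4]\le e^kb^{-3k/4}\le b^{-k/4}=:\rho.$$

Since $K<(b+1)^n\le b^{2n}$, we have $\log(1/\rho)\ge\frac1{16}\log K$. As $\log K\ge n\log8$, Lemma 3.7 completes the proof. $\square$

### 3.3 Computational Complexity

Maximizing $\mathsf{EFrate}_S$ is NP-hard, even for a fixed assignment [Peters et al., 2022, Theorem 4.6]. With linearly many samples, however, the standard approach of enumerating bases runs in time singly exponential in $n$.

**Proposition 3.8.** *Let $\varepsilon\in(0,1)$. For distributions that are 1-tied or continuous, there is an $(\varepsilon,2^{-n})$-accurate rule for $\mathsf{EFrate}$ that uses $(2/\varepsilon)^{O(n)}$ arithmetic operations.*

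The proof is in Appendix A.3. With the earlier sample bound, the same algorithm would take $(n/\varepsilon)^{O(n)}$ operations.

## 4 Minimizing Expected Envy

For this objective the scale of the valuations matters. Following Peters et al. [2022], we assume that profiles are *normalized*: $v_{ir}\ge0$ and $\sum_rv_{ir}=1$ for each agent $i$. We make no assumption on ties.

### 4.1 Sample Complexity: Upper Bound

**Theorem 4.1.** *There is a constant $C$ such that, for all $\varepsilon,\delta\in(0,1)$ and $m\ge C(n+\log(1/\delta))/\varepsilon^2$, minimizing $\mathsf{envy}_S$ is $(\varepsilon,\delta)$-accurate for expected envy on every distribution over normalized profiles.*

The earlier bound was $O(\frac n{\varepsilon^2}\log\frac n{\varepsilon\delta})$. Its proof takes a union bound over the $n!$ assignments, which already costs $n\log n$. We avoid this with a lemma about set systems.

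**Lemma 4.2.** *Let $L\ge1$. For each $i\in[n]$, let $\mathcal F_i$ be a family of distinct subsets of a set $B_i\subseteq[m]$, such that each element of $B_i$ is absent from at most $L$ members of $\mathcal F_i$. If every subset of $[m]$ has the form $F_1\cup\dots\cup F_n$ with $F_i\in\mathcal F_i$, then $m\le2n\log_2(6L)$.*

*Proof.* Fix $i$ and write $\beta=|B_i|$. Double counting gives $\sum_{F\in\mathcal F_i}|B_i\setminus F|\le L\beta$. So $\mathcal F_i$ has at most $L\beta+1$ members, and at most $2L$ of them have size less than $\beta/2$. Since $\beta2^{-\beta/4}\le3$,

$$\sum_{F\in\mathcal F_i}2^{-|F|/2}\le2L+(L\beta+1)2^{-\beta/4}\le6L.\tag{2}$$

For each $T\subseteq[m]$, fix a representation $T=F_1(T)\cup\dots\cup F_n(T)$. Now let $T$ be uniformly random, and put $\lambda_F=\Pr[F_i(T)=F]$. Then $\lambda_F\le\Pr[F\subseteq T]=2^{-|F|}$. By Jensen's inequality and (2), the Shannon entropy of $F_i(T)$ satisfies

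$$H(F_i(T))=2\sum_{F:\lambda_F>0}\lambda_F\log_2\lambda_F^{-1/2}\le2\log_2\sum_F\lambda_F^{1/2}\le2\log_2(6L).$$

The sets $F_i(T)$ determine $T$, so $m=H(T)\le\sum_iH(F_i(T))\le2n\log_2(6L)$. $\square$

The *pseudo-dimension* of a class $\mathcal G$ of real functions is the VC dimension of the sets $\{(v,t):f(v)>t\}$ for $f\in\mathcal G$.

Fix an integer $L\ge1$. A bar over a profile or price vector means that each entry is rounded down to a multiple of $1/L$. We use the formula for $\mathsf{envy}$ also when the prices do not sum to 1. Let $\Gamma$ be the set of the $4L+1$ multiples of $1/L$ in $[-2,2]$. For $z,y\in\Gamma^n$, define the following class of functions on normalized profiles:

$$\mathcal G_{z,y}=\{v\mapsto\mathsf{envy}_{\bar v}(\sigma,z)\;:\;\sigma\text{ is an assignment with }z_{\sigma(i)}=y_i\text{ for all }i\}.$$

Here $z$ fixes the price of each room, and $y$ fixes the payment of each agent. These functions take values in $[0,5]$.

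**Lemma 4.3.** *Each class $\mathcal G_{z,y}$ has pseudo-dimension at most $2n\log_2(6L)$.*

*Proof.* Let $a_i(v)=y_i+\max_r(\bar v_{ir}-z_r)$, which does not depend on $\sigma$. The function belonging to $\sigma$ is

$$f_\sigma(v)=\max_i\,\big(a_i(v)-\bar v_{i\sigma(i)}\big).$$

Suppose the pairs $(v^{(\ell)},t_\ell)$, for $\ell\in[m]$, are shattered. Define

$$B_i=\{\ell:a_i(v^{(\ell)})>t_\ell\},\qquad T_{ir}=\{\ell:a_i(v^{(\ell)})-\bar v^{(\ell)}_{ir}>t_\ell\}\subseteq B_i.$$

Then $\{\ell:f_\sigma(v^{(\ell)})>t_\ell\}=\bigcup_iT_{i\sigma(i)}$, so every subset of $[m]$ is such a union. If $\ell\in B_i\setminus T_{ir}$, then $\bar v^{(\ell)}_{ir}>0$, and hence $v^{(\ell)}_{ir}\ge1/L$. For given $i$ and $\ell$, normalization allows this for at most $L$ rooms $r$. So Lemma 4.2 applies with $\mathcal F_i=\{T_{ir}:r\in R\}$. $\square$

To combine the scales, we use two standard results. Write $\mathcal N_a(\eta,\mathcal G,\nu)$ for the least number of balls of radius $\eta$ in $L^a(\nu)$ that cover $\mathcal G$. Below, $\nu$ ranges over finitely supported probability measures.

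**Theorem 4.4.** *(a) (Haussler, 1995) If $\mathcal G$ is $[0,1]$-valued with pseudo-dimension at most $\Delta$, then $\mathcal N_1(\eta,\mathcal G,\nu)\le e(\Delta+1)(2e/\eta)^\Delta$ for all $\nu$ and $\eta\in(0,1]$.*

*(b) (Dudley's bound; see van der Vaart and Wellner, 1996, Theorem 2.14.1) If $\mathcal G$ is $[0,5]$-valued and has a countable subclass that is dense in the supremum norm, then*

$$\mathbb E\sup_{f\in\mathcal G}\Big|\frac1m\sum_{\ell=1}^mf(v^{(\ell)})-\mathbb E_{\mathcal D}f\Big|=O\Big(\frac1{\sqrt m}\int_0^5\sup_\nu\sqrt{1+\log\mathcal N_2(\eta,\mathcal G,\nu)}\,d\eta\Big).$$

*Proof of Theorem 4.1.* We first restrict the prices, as in Peters et al. [2022, Lemma D.1]. If $p\in A$ lies outside $[-2,2]^n$, then two prices differ by more than 2, and the envy exceeds 1 under every normalized profile. Equal prices always give envy at most 1. So for both $S$ and $\mathcal D$ we need only consider $p\in[-2,2]^n$. Let $\mathcal E$ be the class of functions $v\mapsto\mathsf{envy}_v(\sigma,p)$ for these allocations. It is $[0,5]$-valued, and rational prices give a countable dense subclass.

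Rounding changes each difference of two values, or of two prices, by at most $1/L$. Hence

$$|\mathsf{envy}_v(\sigma,p)-\mathsf{envy}_{\bar v}(\sigma,\bar p)|\le2/L.$$

So every member of $\mathcal E$ is uniformly within $2/L$ of a member of one of the $(4L+1)^{2n}$ classes $\mathcal G_{z,y}$.

For $[0,5]$-valued functions, $\|f-f'\|_2^2\le25\|(f-f')/5\|_1$. Apply Theorem 4.4(a) to $\frac15\mathcal G_{z,y}$ with $\eta=1/(25L^2)$. By Lemma 4.3, this gives $\log\mathcal N_2(1/L,\mathcal G_{z,y},\nu)=O(n\log^2(2L))$ for each non-empty class. Therefore

$$\log\mathcal N_2(3/L,\mathcal E,\nu)\le2n\log(4L+1)+O(n\log^2(2L)).$$

For $\eta\in(0,5]$, choosing $L=\lceil3/\eta\rceil$ gives $\log\mathcal N_2(\eta,\mathcal E,\nu)=O(n\log^2(16/\eta))$.

Let $\Phi$ be the supremum of $|\mathsf{envy}_S-\mathsf{envy}_{\mathcal D}|$ over the restricted allocations. Since $\int_0^5\log(16/\eta)\,d\eta$ is finite, Theorem 4.4(b) gives $\mathbb E\Phi=O(\sqrt{n/m})$. Changing one sampled profile changes $\Phi$ by at most $5/m$. By McDiarmid's inequality, with probability at least $1-\delta$,

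$$\Phi\le O(\sqrt{n/m})+5\sqrt{\ln(1/\delta)/(2m)}.$$

For large enough $C$ this is less than $\varepsilon/2$, and then every minimizer of $\mathsf{envy}_S$ is $\varepsilon$-optimal. $\square$

### 4.2 Sample Complexity: Lower Bound

**Theorem 4.5.** *Let $0<\varepsilon\le1/100$ and $0<\delta\le1/4$. Suppose a rule is $(\varepsilon,\delta)$-accurate for expected envy on every distribution over normalized profiles with independent agents. Then it needs $\Omega((n+\log(1/\delta))/\varepsilon^2)$ samples.*

The proof, given in Appendix A.4, is another reduction from the guessing problem for the pair family.

## 5 Future Directions

Our lower bounds concern rules that know $\mathcal D$ only through samples, and the hard distributions rely on rare, large changes in value. Specific models, such as Gaussian noise, might need fewer samples.

It would also be interesting to go beyond quasilinear utilities. The envy-free prices then need not form a polytope, so Lemma 3.4 would need a replacement. Finally, we have made no attempt to optimize constants, which matter for the small households seen in practice.

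## A Omitted Proofs

### A.1 Proof of Lemma 3.3

For each vertex $x$, choose a spanning tree $F_x$ of tight arcs, and record the out-degree of every room in $F_x$. This gives $n$ non-negative integers summing to $d$, and there are $\binom{2d}d$ such vectors. We show that distinct vertices give distinct vectors.

Suppose $x\ne y$ give the same vector. Let $U$ be the set of rooms maximizing $y_r-x_r$. Since $x$ and $y$ have the same sum, $U$ is a non-empty proper subset of $R$.

An arc $(r,s)\in F_x$ satisfies $y_r-y_s\le c_{rs}=x_r-x_s$, so $y_r-x_r\le y_s-x_s$. Thus the arcs of $F_x$ that start in $U$ also end in $U$, and there are at most $|U|-1$ of them. Likewise, an arc $(r,s)\in F_y$ satisfies $y_s-x_s\le y_r-x_r$. Thus the arcs of $F_y$ that start outside $U$ also end outside $U$, and there are at most $n-|U|-1$ of them. So the common out-degrees sum to at most $n-2<d$, a contradiction. $\square$

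### A.2 Proof of Lemma 3.7

Let $\alpha=1-q(1-\gamma)+\pi\le1$. If $h=|\tau\setminus\theta|\ge k/4$, then

$$\frac{W_\theta(\tau)}{W_\theta(\theta)}=\Big(1-\frac{q\gamma}\alpha\Big)^h\le e^{-\gamma/32}\le1-\frac\gamma{40}.$$

In that case $W_\theta(\theta)-W_\theta(\tau)\ge7\gamma/320>\varepsilon$. So a good guess implies the event $G=\{|\tau\cap\theta|>3k/4\}$.

Let $\mathbb P$ be the joint law of a uniform $\theta\in\Theta$, the $m$ observations, and the procedure's guess. Define $\mathbb Q$ in the same way, except that all bits have mean $q$, regardless of $\theta$. Then

$$s:=\mathbb P(G)\ge1-\delta\ge\tfrac34,\qquad s_0:=\mathbb Q(G)\le\rho\le\tfrac12,$$

where the second bound holds because the guess is independent of $\theta$ under $\mathbb Q$.

Write $\mathrm{kl}(x,y)$ for the Kullback–Leibler divergence between bits with means $x$ and $y$. It satisfies

$$x\ln(1/y)-\ln2\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}.$$

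Given $\theta$, exactly $mk$ bits have different means under $\mathbb P$ and $\mathbb Q$. Both means lie in $[q/2,q]$ and differ by $q\gamma$, so each such bit has divergence at most $16q\gamma^2/7$ in either direction. By the chain rule, both $\mathrm{KL}(\mathbb P\|\mathbb Q)$ and $\mathrm{KL}(\mathbb Q\|\mathbb P)$ are at most $m\gamma^2$. The data processing inequality now gives

$$\begin{aligned}
m\gamma^2&\ge\mathrm{kl}(s,s_0)\ge\tfrac34\ln(1/\rho)-\ln2,\\
m\gamma^2&\ge\mathrm{kl}(1-s_0,1-s)\ge\tfrac12\ln(1/\delta)-\ln2,\\
m\gamma^2&\ge\mathrm{kl}(s,s_0)\ge2(s-s_0)^2\ge\tfrac18,
\end{aligned}$$

where the last line uses Pinsker's inequality. Adding the first two lines to twelve times the third yields $14m\gamma^2\ge\frac12(\ln(1/\rho)+\ln(1/\delta))$. Since $\gamma=50\varepsilon$, the lemma follows. $\square$

### A.3 Proof of Proposition 3.8

By Theorem 3.1, it suffices to maximize $\mathsf{EFrate}_S$ for a sample of size $m=O(n/\varepsilon^2)$, with $m\ge d$. Almost surely, any two sampled profiles have equal or disjoint sets of optimal assignments. For continuous distributions, these sets are the equivalence classes from the proof of Theorem 3.1. Let $\sigma_\ell$ be the lexicographically first optimal assignment of $v^{(\ell)}$, which can be found by repeated bipartite matching. Let $c^\ell$ be given by equation (1) for $\sigma_\ell$ and $v^{(\ell)}$.

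The algorithm considers every non-empty $J\subseteq[m]$ of size at most $d$ on which $\sigma_\ell$ is constant. It gives the arcs the lengths $c^J=\min_{\ell\in J}c^\ell$. If there is no negative cycle, it computes the shortest-path distance $x^J_r$ from each room $r$ to room 1. It then adds a constant to these distances so that they sum to 1, and pairs the resulting prices with the common assignment. Finally, it returns the candidate with the largest $\mathsf{EFrate}_S$. This takes $(em/d)^d\operatorname{poly}(n,m)=(2/\varepsilon)^{O(n)}$ operations.

For correctness, let $(\sigma,p)$ maximize $\mathsf{EFrate}_S$, and let $I$ index the profiles under which it is envy-free. By Theorem 2.1, $I$ is non-empty, and we may assume that $\sigma=\sigma_\ell$ for all $\ell\in I$. Since $p\in P(c^I)$, the lengths $c^I$ have no negative cycle. The distances satisfy $x^I_r\le c^I_{rs}+x^I_s$, so after shifting they are envy-free prices for all profiles in $I$.

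Take a shortest-path tree for $c^I$. For each of its $d$ arcs, choose an index in $I$ attaining the minimum that defines its length, and let $J$ be the set of chosen indices. Then $c^J\ge c^I$, with equality on the tree, so $x^J=x^I$. Hence the algorithm considers an optimal candidate. $\square$

### A.4 Proof of Theorem 4.5

Take the pair family with $\pi=q^2(1-\gamma)$. For each pair $\{i,\bar i\}$ with $i$ odd, and each $r\in\{i,\bar i\}$, set

$$v_{ir}=\tfrac12(1+X_{\bar r}-X_r),\qquad v_{\bar ir}=\tfrac12.$$

If $n$ is odd, set $v_{nn}=1$. All other values are 0. This profile is normalized, and the agents are independent. Call the pairs, together with the possible singleton $\{n\}$, *blocks*. Let $G_0$ be the event that all bits are 0. It has probability at least $1-2kq=3/4$.

First suppose $\sigma$ places some agent outside her block. Among all such misplaced agents, choose one who pays the most. Some room of her block is occupied by another misplaced agent, and so costs no more than her own room. On $G_0$, she values that room at $1/2$ or more, and her own room at 0. Hence $\mathsf{envy}_{\mathcal D}(\sigma,p)\ge3/8$.

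Now suppose $\sigma$ preserves the blocks, and let $\tau=\{\sigma(i):i\le2k,\ i\text{ odd}\}\in\Theta$. Let $G_1$ be the event that $X_r=1$ and $X_{\bar r}=0$ for some $r\in\tau$. For a single $r$ this has probability $\mu_r-\mu_r\mu_{\bar r}=\mu_r-\pi$. So

$$\beta:=\Pr[G_1]=1-W_\theta(\tau)\le\tfrac18.$$

Let $t=\max_{r\le2k}|p_r-p_{\bar r}|$. The envy is at least $t$ on $G_0$, and at least $1-t$ on $G_1$. These events are disjoint and envy is non-negative, so

$$\mathsf{envy}_{\mathcal D}(\sigma,p)\ge\tfrac34t+\beta(1-t)\ge\beta=1-W_\theta(\tau).$$

At equal prices the envy is 1 on $G_1$ and 0 elsewhere, so equality holds.

The optimal expected envy is therefore at most $1-W_\theta(\theta)\le1/8$. Every $\varepsilon$-optimal allocation must preserve the blocks and satisfy $W_\theta(\tau)\ge W_\theta(\theta)-\varepsilon$. It thus gives a good guess, and Lemma 3.7 proves the theorem. $\square$
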